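# Minimum size and optimal design of station networks for exact averaging of band-limited fields with missing observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many stations are needed to obtain the exact spatial average of a field on the sphere, truncated at spherical harmonic degree $t$, when stations report independently with fixed probability $0<\alpha<1$. Stations may be placed anywhere, and weights of any size and sign are chosen once it is known which stations have reported. For global, hemispheric and other zonal averages, the smallest network that succeeds with a prescribed probability has $(c(\alpha)+o(1))t^2$ stations as $t\to\infty$. Here $c(\alpha)=3/(4\alpha)$ for $\alpha\le 3/4$, and $c(\alpha)=\frac14(\sqrt{1-\alpha}+\sqrt{3-\alpha})^2$ for $\alpha\ge 3/4$. The Gaussian grid of spectral atmospheric models, with a suitable number of longitudes, attains this constant at every availability. The lower bound holds for every connected open region, and for $\alpha\le3/4$ it is attained in every such region by stations on a single curve. For the global average, insisting on non-negative weights raises the required number of stations to order $t^2\log t$. The results concern the elimination of bias, and do not bound the amplification of measurement noise.

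## 1 Introduction

Global and regional means of climate variables are computed from station networks, and the theory of optimal averaging prescribes how the stations should be weighted (Vinnikov et al., 1990). On the globe this theory is naturally expressed through spherical harmonics (Shen et al., 1994). Behind the choice of weights lie two questions of design: how many stations are needed, and where should they be placed?

Seshadri (2017) extended optimal averaging to stations that report independently with probability $\alpha$, the availability. That study found numerically that a small part of the network suffices for all-India rainfall, and that this part grows as $\alpha$ falls. It also proposed optimal averaging as a guide to siting instruments. Seshadri and Pal Majumder (2026) analyse the accuracy of its variance approximation for a given network. Placement of unreliable sensors has been studied for coverage of an interval (Frasca et al., 2015) and by numerical experimental design (White et al., 2026). These works do not determine the smallest network from which an average can be recovered.

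With complete data and a field truncated at degree $t$, this is the classical problem of minimal cubature. At least about $t^2/4$ stations are necessary (Möller, 1979), the Gaussian grid uses about $t^2/2$, and computed formulas use about $t^2/3$ (Lebedev and Laikov, 1999). As far as we know, the true constant is undetermined. We show that the problem can be solved to leading order as soon as observations have a fixed positive probability of being missing, and that the Gaussian grid is then optimal.

The setting is the following. Let $\Pi_t$ be the space of real spherical polynomials of degree at most $t$, which has dimension $(t+1)^2$. A *region* $D$ is a nonempty connected open subset of the unit sphere, and $\overline P$ is the area average of $P$ over $D$. A finite set $A$ of sites is *exact* if there are real weights $w_x$ with

$$
\sum_{x\in A}w_xP(x)=\overline P\qquad\text{for all }P\in\Pi_t. \tag{1}
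$$

If the reporting sites are exact, the average can be found without error from precise measurements, and without bias from measurements with zero-mean noise. If they are not, some $P\in\Pi_t$ with $\overline P=1$ vanishes at all of them. No estimator, linear or otherwise, is then unbiased for every field on that reporting pattern.

A *network* consists of $n$ stations anywhere on the sphere, and several may share a site. Each reports independently with probability $\alpha$. The network *succeeds* if the set of reporting sites is exact. Write $N_D(t,\alpha,\pi_0)$ for the least size of a network that succeeds with probability at least $\pi_0\in(0,1)$.

A region is *zonal* if it is the whole sphere, a polar cap or a latitude band. Put $k=\lfloor t/2\rfloor+1$. The *Gaussian grid* of a zonal region has one station at each intersection of $2m$ equally spaced meridians, $m\ge k$, with $k$ parallels. The sines of the latitudes are the Gauss–Legendre nodes of the interval corresponding to $D$. For the globe, such grids are standard in spectral models (Hortal and Simmons, 1991). Define

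$$
c(\alpha)=\begin{cases}\dfrac{3}{4\alpha},&0<\alpha\le\frac34,\\[2mm] \dfrac14\left(\sqrt{1-\alpha}+\sqrt{3-\alpha}\right)^2,&\frac34\le\alpha<1.\end{cases} \tag{2}
$$

**Theorem 1.** *Fix $0<\alpha<1$ and let $t\to\infty$.*

*(a) For any region, and any networks with $\limsup n/t^2<c(\alpha)$, the probability of success tends to zero.*

*(b) For a zonal region, and Gaussian grids with $n/t^2\to\nu\in(c(\alpha),\infty)$, the probability of success tends to one.*

*Hence $N_D(t,\alpha,\pi_0)=(c(\alpha)+o(1))t^2$ for every zonal region and every fixed $\pi_0$.*

**Theorem 2.** *For each $t$, every region contains an infinite sequence of sites, any $3k^2$ of which are exact. Hence $N_D(t,\alpha,\pi_0)=(3/(4\alpha)+o(1))t^2$ for every region, every fixed $\pi_0$ and every fixed $\alpha\le 3/4$.*

Section 2 describes redundancy in an arbitrary network, first probabilistically and then geometrically. Section 3 proves the two theorems. Section 4 treats a single failure and non-negative weights, and gives numerical values. Two geometric lemmas are proved in the appendices.

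## 2 Redundancy in a network

### 2.1 Rank and separation

For a finite set $Z$ of sites, the *rank* $r_j(Z)$ is the dimension of the space of restrictions of $\Pi_j$ to $Z$. We abbreviate $r=r_t$. A set is exact when the functional $P\mapsto\overline P$ lies in the span of its point evaluations.

A site $x$ is *separated* from $A$ in degree $j$ if some $P\in\Pi_j$ vanishes on $A\setminus\{x\}$ but not at $x$. Equivalently, $r_j(A\cup\{x\})-r_j(A\setminus\{x\})=1$.

Let $X$ be the set of sites of a network. For $A\subset X$, let $T(A)$ be the set of $x\in X$ that are not separated from $A$ in degree $t$. These are the sites whose values can be inferred from the other reports. Each site of $A\setminus T(A)$ contributes one to the rank of any subset of $A$ containing it. Therefore, for every $Y\subset X$,

$$
0\le r(A\cap Y)+|A\setminus Y|-r(A)\le |T(A)\setminus Y|. \tag{3}
$$

We also use a complex description of $\Pi_j$. The Hopf map represents a point of the sphere by a unit vector $\xi\in\mathbb C^2$, up to phase. The products $\xi_a\bar\xi_b$ span the complexification of $\Pi_1$. Hence the complexification of $\Pi_j$ is the space $B_j$ of forms of bidegree $(j,j)$ in $(\xi_0,\xi_1;\eta_0,\eta_1)$, evaluated at $\eta=\bar\xi$. Sites become points of $Q=\mathbb P^1\times\mathbb P^1$, and ranks are unchanged.

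### 2.2 Which observations are redundant

Give the stations independent uniform labels in $[0,1]$, and let $A_\beta$ be the set of sites having a label at most $\beta$. This couples all availabilities. A site with $\mu_x$ stations belongs to $A_\beta$ with probability

$$
p_x(\beta)=1-(1-\beta)^{\mu_x}.
$$

We write $p_\beta(S)=\sum_{x\in S}p_x(\beta)$. We shall repeatedly use the fact that at most $n/K$ sites have $\mu_x>K$.

The first lemma says that the set of inferable sites is almost deterministic, and that almost all of its rank is supplied by its own reports.

**Lemma 1.** *Any sequence of networks with $t\to\infty$ and $n=O(t^2)$ has a subsequence with the following property. For all but countably many $\beta\in(0,1)$ there are nonrandom sets $Y\subset X$ such that*

$$
\mathbf E\,|T(A_\beta)\triangle Y|=o(t^2),\qquad r(Y)-\mathbf E\,r(A_\beta\cap Y)=o(t^2). \tag{4}
$$

The proof combines a threshold theorem with an integral identity for the rank. This strategy is due to Kudekar et al. (2017), and comparison of nested codes is used by Reeves and Pfister (2024). Those works rely on symmetry of the code. An arbitrary network has none, and we use multiplication by polynomials of bounded degree instead.

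We need the theorem of Friedgut (1998; see also O'Donnell, 2014, Chapter 10) in the following form. For each $\delta>0$ there is an integer $J$ with this property. Suppose that $\beta\in[\delta,1-\delta]$, and that a Boolean function of independent Bernoulli($\beta$) variables has at most $1/\delta$ pivotal variables in expectation. Then it agrees, with probability at least $1-\delta^2/2$, with a Boolean function of at most $J$ of the variables.

*Proof.* Let $g_x(\beta)$ be the probability that $x$ is separated from $A_\beta$ in degree $t$. This event depends only on stations at other sites. The function $g_x$ is non-increasing, with $g_x(0)=1$. By Russo's formula, $-g_x'$ is the expected number of pivotal stations. The expected rank is multilinear in the $p_x$, so

$$
\frac{d}{d\beta}\mathbf E\,r(A_\beta)=\sum_xp_x'(\beta)g_x(\beta). \tag{5}
$$

Fix a small $\delta$ and the corresponding $J$. Let $g_x^+\ge g_x$ be the separation probability in degree $t+J$. Integrating (5) in both degrees gives

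$$
\sum_x\int_0^1p_x'(g_x^+-g_x)\,d\beta=r_{t+J}(X)-r_t(X)\le J(2t+J+2). \tag{6}
$$

For each $x$, all $\beta$ outside a set of measure at most $3\delta$ satisfy $\beta\in[\delta,1-\delta]$ and $-g_x'(\beta)\le1/\delta$. Take such a $\beta$, and suppose that $g_x(\beta)\ge\delta$. The function supplied by Friedgut's theorem then equals one with probability at least $\delta/2$. Conditionally on this, separation fails with probability at most $\delta$. The same bound therefore holds conditionally on some fixed state of its at most $J$ stations.

It follows that, with probability at least $1-\delta$, the site $x$ is separated from the sites of all reporting stations other than these $J$. Multiply the separating polynomial by the factors $z\mapsto1-z\cdot y$, where $y$ runs over the sites of the $J$ stations. None of these factors vanishes at $x$, so $g_x^+(\beta)\ge1-\delta$. Thus, whether or not $g_x(\beta)\geq\delta$,

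$$
\min(g_x,1-g_x)\le\delta+g_x^+-g_x
$$

at every such $\beta$.

If $\mu_x\le1/\delta$, then $p_x'\ge\delta^{1/\delta}$ on $[\delta,1-\delta]$. At most $\delta n$ sites have larger multiplicity. Hence (6) gives

$$
\Delta:=\sum_x\int_0^1\min(g_x,1-g_x)\,d\beta\le5\delta n+\delta^{-1/\delta}J(2t+J+2).
$$

Since $\delta$ is arbitrary, $\Delta=o(t^2)$.

Define the thresholds $\theta_x=\max\{\beta\in[0,1]:g_x(\beta)\ge1/2\}$. Pass to a subsequence along which the measures that place mass $t^{-2}$ at each $\theta_x$ converge weakly. Let $\beta\in(0,1)$ be any point that is not an atom of the limit, and put

$$
Y=\{x:\theta_x<\beta\},\qquad M_\epsilon=\#\{x:|\theta_x-\beta|\le\epsilon\}.
$$

Then $\limsup_t M_\epsilon/t^2\to0$ as $\epsilon\to0$. Monotonicity of $g_x$ gives

$$
\mathbf E\,|T(A_\beta)\triangle Y|=\sum_x\min\big(g_x(\beta),1-g_x(\beta)\big)\le M_\epsilon+\Delta/\epsilon .
$$

This proves the first part of (4).

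For the second part put $a(\gamma)=\mathbf E\,r(A_\gamma\cap Y)$ and $b(\gamma)=\mathbf E\,r(A_\gamma)-p_\gamma(X\setminus Y)$. Equation (5) for the subnetwork $Y$ shows that $a$ is concave and non-decreasing. By (3), $a\ge b$ everywhere, and $a(\beta)\le b(\beta)+o(t^2)$. Also $p_x'(\gamma)\le1/\gamma$, so (5) gives $b'(\gamma)\le\gamma^{-1}\sum_{x\in Y}g_x(\gamma)$. For $0<\epsilon<\beta$ we obtain

$$
a(1)-a(\beta)\le\frac{a(\beta)-a(\beta-\epsilon)}{\epsilon}\le\frac{\epsilon M_\epsilon+\Delta}{\epsilon(\beta-\epsilon)}+\frac{o(t^2)}{\epsilon}.
$$

Since $a(1)=r(Y)$, the claim follows on letting $t\to\infty$ and then $\epsilon\to0$. ∎

### 2.3 Size of a redundant set

For a nonempty finite set $Z$, put $h_j=r_j(Z)-r_{j-1}(Z)$, with $r_{-1}=0$. Let $s=s(Z)\ge1$ be the least degree of a nonzero polynomial vanishing on $Z$. Then $h_j=2j+1$ for $j<s$, and $\sum_jh_j=|Z|$. Call an index $j\ge s$ *slow* if $h_{j+1}\ge h_j-1$.

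**Lemma 2.** *If $j$ is slow, there are an integer $0\le f\le s$ and a set $S\subset Z$ such that, for $f\le i\le j$,*

$$
h_i\ge2f,\qquad r_i(Z)-r_i(Z\setminus S)\ge\sum_{l=f}^i(h_l-2f),\qquad |S|=\sum_{l=f}^j(h_l-2f). \tag{7}
$$

This is a version for the sphere of the decomposition theorem of Davis (1985) for points in the plane; see also Bigatti et al. (1994). Appendix 1 gives a full proof. Estimates like the next one are familiar in the plane (Ellia and Peskine, 1990).

**Lemma 3.** *If no site of $Z$ is separated from $Z$ in degree $d$, then*

$$
h_j\ge\min\{2j+1,\;2s,\;h_{d+1}+2(d+1-j)\}\qquad(0\le j\le d). \tag{8}
$$

*Proof.* The case $j<s$ is immediate. Suppose that $s\le j\le d$ and that $j$ is slow. By (7), removing $S$ lowers $r_j$ by $|S|$. Every site of $S$ is therefore separated in degree $j$, so $S$ is empty. This forces $f=s$, since $f<s$ would give $|S|\ge h_f-2f=1$. Hence $h_j\ge2s$. If $j$ is not slow, then $h_j\ge h_{j+1}+2$. Downward induction from $d+1$ gives (8). ∎

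These two lemmas produce the constant (2), through the following inequality, which is proved in Appendix 2.

**Lemma 4.** *Fix $0<\gamma<1$ and let $t\to\infty$. Suppose that networks of $n$ stations contain sets of sites $Z$ with $s(Z)\ge(1/2-o(1))t$ and*

$$
r(Z)-r(Z\setminus S)\le p_\gamma(S)\qquad\text{for all }S\subset Z. \tag{9}
$$

*Then $\liminf n/t^2\ge c(\gamma)$.*

Condition (9) says that each part of $Z$ is expected to return at least as many values as the rank it adds to the rest.

## 3 Optimal networks

### 3.1 Minimum number of stations

We prove Theorem 1(a). Suppose that, along some sequence, $n=O(t^2)$ and the probability of success is bounded away from zero. Pass to the subsequence of Lemma 1. Take $\alpha<\beta<\gamma<1$, with $\beta$ and $Y$ as in that lemma. We construct sets $Z$ to which Lemma 4 applies.

*Step 1: $Y$ becomes exact after adding $o(t^2)$ sites.* Whenever $A_\beta$ is exact, fix weights for it. Let $S$ be the set of sites in $A_\beta\setminus T(A_\beta)$ with nonzero weight. Then $T(A_\beta)\cup S$ is exact.

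For $x\in S$, a polynomial $P$ separating $x$ from $A_\beta$ has $\overline P=w_xP(x)\ne0$. Thus every exact subset of $A_\beta$ contains $S$. In particular, if $A_\alpha$ is exact then $S\subset A_\alpha$.

Given $A_\beta$, its sites belong to $A_\alpha$ independently, with probabilities $p_x(\alpha)/p_x(\beta)$. For $\mu_x\le K$ these probabilities are at most some $\rho_K<1$. Therefore

$$
\mathbf P\big(A_\alpha\text{ is exact and }|S|>n/K+t\big)\le\rho_K^{\,t}\to0 .
$$

By (4), we also have $|T(A_\beta)\setminus Y|\le t^2/K$ with probability tending to one. For large $t$, some outcome therefore yields an exact set with at most $(n+t^2)/K+t$ sites outside $Y$. Since $K$ is arbitrary, the claim follows.

*Step 2: removing $o(t^2)$ sites from $Y$ ensures (9).* Choose $Z\subset Y$ to minimize $r(Z)+p_\gamma(Y\setminus Z)$. Comparison with $Z\setminus S$ gives (9). Comparison with $Y$, followed by (4), gives

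$$
r(Z)+p_\gamma(Y\setminus Z)\le r(Y)\le\mathbf E\,r(A_\beta\cap Y)+o(t^2)\le r(Z)+p_\beta(Y\setminus Z)+o(t^2).
$$

For $\mu_x\le K$, the difference $p_x(\gamma)-p_x(\beta)$ is bounded below by a positive constant. Hence $|Y\setminus Z|\le n/K+o(t^2)$ for every $K$, and so $|Y\setminus Z|=o(t^2)$.

*Step 3: $Z$ lies on no curve of low degree.* By Steps 1 and 2, $Z\cup Z'$ is exact for some set $Z'$ of $o(t^2)$ sites. Counting dimensions gives a nonzero polynomial $G$ of degree $o(t)$ that vanishes on $Z'$. If a nonzero $F$ vanishes on $Z$, then $(FG)^2$ vanishes on an exact set and has positive average. Its degree must therefore exceed $t$. Thus $Z$ is nonempty for large $t$, and $s(Z)\ge(1/2-o(1))t$.

Lemma 4 now gives $\liminf n/t^2\ge c(\gamma)$ along the subsequence. We may take $\beta$ and $\gamma$ arbitrarily close to $\alpha$, and $c$ is continuous. This contradicts $\limsup n/t^2<c(\alpha)$. ∎

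### 3.2 The Gaussian grid

We prove Theorem 1(b). Replacing an even $t$ by $t+1$, we may assume that $t=2k-1$. Let $X$ be the grid, so that $n=2km$.

The full grid is exact. Its $2m>t$ longitudes give the mean of $P\in\Pi_t$ on each parallel exactly. That mean is a polynomial of degree at most $t$ in the sine of latitude, and the Gauss–Legendre rule integrates it exactly. It therefore suffices to show that, with probability tending to one, every $P\in\Pi_t$ that vanishes on $A_\alpha$ vanishes on $X$.

#### 3.2.1 Ranks of subsets of the grid

We follow an argument of Nie and Wang (2015). Order the monomials in the Cartesian coordinates by degree, and then lexicographically with $x_1>x_2>x_3$. A monomial is *standard* for a finite set $U$ if it is not the leading monomial of any polynomial vanishing on $U$. The standard monomials are closed under division. There are $|U|$ of them, and $r_j(U)$ of them have degree at most $j$ (Cox et al., 2015, Chapter 9).

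Let $z_1>\dots>z_k$ be the Gauss–Legendre nodes. After a rotation about the polar axis, the following polynomials vanish on $X$:

$$
x_1^2+x_2^2+x_3^2-1,\qquad \sum_i\binom m{2i}x_2^{m-2i}(x_2^2+x_3^2-1)^i,\qquad \prod_{i=1}^k(x_3-z_i).
$$

The second equals $\operatorname{Re}(x_2+\mathrm ix_1)^m$ on the sphere. The leading monomials are $x_1^2$, $x_2^m$ and $x_3^k$. Since $|X|=2km$, the exponents of the standard monomials of $X$ fill the box $\{0,1\}\times\{0,\dots,m-1\}\times\{0,\dots,k-1\}$.

The standard monomials of $U\subset X$ form a decreasing subset of this box, and so do the monomials of degree at most $j$. By Harris's inequality, decreasing subsets of a product of chains are positively correlated under the uniform measure. Hence

$$
r_j(U)\ge\frac{r_j(X)}{n}\,|U|\qquad(U\subset X,\ j\ge0). \tag{10}
$$

Suppose that $m>k$, and put $d=m-k-1$. The box has a unique monomial of top degree $k+m-1=t+d+1$. Reflecting the box gives

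$$
n-r_t(X)=r_d(X)=(m-k)^2-\max(m-2k,0)^2. \tag{11}
$$

Also $r_{t+d}(X)=n-1$, so there is a nontrivial relation

$$
\sum_{x\in X}\lambda_xP(x)=0\qquad(P\in\Pi_{t+d}). \tag{12}
$$

Its support $U$ has $r_{t+d}(U)\le|U|-1$, and (10) forces $U=X$. Thus every $\lambda_x$ is nonzero. This is the classical Cayley–Bacharach relation (Eisenbud et al., 1996).

By (11), the ratio $r_t(X)/n$ tends to $1-(\nu-\frac12)^2/\nu$ if $\frac12<\nu\le1$, and to $3/(4\nu)$ if $\nu\ge1$. This limit is strictly decreasing in $\nu$, and equals $\alpha$ at $\nu=c(\alpha)$. In our case it is therefore less than $\alpha$. Since $r_{t+e}(X)-r_t(X)\le e(2t+e+2)$, we can fix $0<\epsilon<1/2$ and $\beta_0<\alpha$ such that, with $e=\lfloor\epsilon t\rfloor$,

$$
r_{t+e}(X)\le\beta_0n\qquad\text{for large }t. \tag{13}
$$

#### 3.2.2 Recovery of almost the full rank

Apply Lemma 1 in degree $t+e$, with an admissible $\beta\in(\beta_0,\alpha)$. Equations (3) and (4), followed by (10) and (13), give

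$$
\mathbf E\,r_{t+e}(A_\beta)\ge r_{t+e}(Y)+\beta|X\setminus Y|-o(t^2)\ge r_{t+e}(X)-o(t^2).
$$

Every subsequence has a further subsequence along which this holds, and $A_\beta\subset A_\alpha$. Hence the deficit

$$
\Gamma=r_{t+e}(X)-r_{t+e}(A_\alpha)
$$

satisfies $\mathbf E\,\Gamma=o(t^2)$ along the whole sequence.

#### 3.2.3 Recovery of every missing value

Suppose that $P\in\Pi_t$ vanishes on $A_\alpha$, and that $S=\{x\in X:P(x)\ne0\}$ is nonempty. We show that some curve of low degree must then contain an improbably large number of missing stations.

The products $PG$, with $G\in\Pi_e$, vanish on $A_\alpha$. Their restrictions to $X$ form a space of dimension $r_e(S)$, so $r_e(S)\le\Gamma$. Since $e<k$, we have $r_e(X)=(e+1)^2$, and (10) gives

$$
|S|\le\frac{n\,\Gamma}{(e+1)^2}=O(\Gamma). \tag{14}
$$

By (12), $\sum_{x\in S}\lambda_xP(x)G(x)=0$ for all $G\in\Pi_d$. All coefficients in this relation are nonzero, so no site of $S$ is separated from $S$ in degree $d$. Put $s=s(S)$. For any integer $1\le\sigma\le s$, Lemma 3 gives $h_j\ge2\sigma$ when $\sigma\le j\le d+1-\sigma$. Hence

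$$
|S|\ge2\sigma(d+2-2\sigma). \tag{15}
$$

Put $\rho=(1-\alpha)/(1-\beta_0)<1$, and fix $0<\delta\le(1-\rho)/4$. Note that $d\sim(\nu-\frac12)t$. Compare (14) with (15) for $\sigma=\lceil\delta d\rceil$. Outside an event of probability tending to zero, every such $S$ has $s<\delta d$. Taking $\sigma=s$ in (15) then gives

$$
|S|\ge(1+\rho)\,s(d+1). \tag{16}
$$

Define a nonrandom family $\mathcal U_s$ as follows. Choose fewer than $(s+1)^2$ sites of $X$, take all polynomials in $\Pi_s$ that vanish at them, and form the set of their common zeros in $X$. Since $r_s(S)<(s+1)^2$, the set $S$ lies in some $U\in\mathcal U_s$. The standard bound for sums of binomial coefficients gives

$$
\log|\mathcal U_s|\le(s+1)^2\left(1+\log\frac{n}{(s+1)^2}\right). \tag{17}
$$

Each $U\in\mathcal U_s$ lies in the zero set of a nonzero member of $\Pi_s$. Therefore

$$
r_d(U)\le(d+1)^2-(d+1-s)^2\le2s(d+1).
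$$

By (11) and (13), $r_d(X)\ge(1-\beta_0)n$. Thus (10) gives $|U|\le2s(d+1)/(1-\beta_0)$, and the expected number of missing stations in $U$ is at most $2\rho s(d+1)$.

All stations of $S$ are missing. By Hoeffding's inequality, the probability that $U$ has as many missing stations as (16) requires is at most $\exp(-c_0sd)$, where $c_0=(1-\rho)^2(1-\beta_0)$. This constant does not depend on $\delta$.

Now $n/d^2$ is bounded, and $y\log(1/y)\to0$ as $y\to0$. We can therefore choose $\delta$ so small that the right side of (17) is at most $c_0sd/2$, for all $1\le s<\delta d$ and all large $t$. The probability that any such $P$ exists is then at most

$$
o(1)+\sum_{s\ge1}\exp(-c_0sd/2)=o(1).
$$

This completes the proof of Theorem 1. ∎

### 3.3 Arbitrary regions

We prove Theorem 2, again with $t=2k-1$. Gaussian quadrature uses the zeros of an orthogonal polynomial, and we use the nodal curve of one. Bojanov and Petrova (1998) give a related formula based on chords of a disc. Let

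$$
\mathcal V=\{F\in\Pi_k:\ \overline{FG}=0\text{ for all }G\in\Pi_{k-1}\}.
$$

We first show that $\mathcal V$ contains a polynomial that is irreducible as a complex form. In $B_k$, the subspace $\Pi_{k-1}$ corresponds to the multiples of $\xi_0\eta_0+\xi_1\eta_1$. This form defines a curve $C_0\cong\mathbb P^1$ in $Q$. Since $\mathcal V$ is a complement of $\Pi_{k-1}$, its complexification restricts isomorphically onto the binary forms of degree $2k$ on $C_0$. Every curve in $Q$ meets $C_0$, so the members of $\mathcal V$ have no common factor and only finitely many common zeros.

Consider the rational map from $Q$ to $\mathbb P^{2k}$ defined by $\mathcal V$. If its image were a curve, it would be the image of $C_0$, which is a rational normal curve. The complexification of $\mathcal V$ would then have a basis $G_0^iG_1^{2k-i}$, with $G_0,G_1$ coprime forms of some bidegree $(a,b)$. This requires $(k,k)=2k(a,b)$, which is impossible. The image is therefore a surface.

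Bertini's theorem states that, for a map from an irreducible variety to projective space whose image has dimension at least two, the preimage of a general hyperplane is irreducible (Lazarsfeld, 2004, Theorem 3.3.1). A general member of the complexified $\mathcal V$ thus has an irreducible zero set. It has no repeated factor, since its zeros on $C_0$ are simple. Real members are Zariski dense, so some $F\in\mathcal V$ is irreducible.

Since $\overline F=0$, the polynomial $F$ changes sign in $D$. A region stays connected when finitely many points are removed, so $F$ has infinitely many zeros in $D$. By Bézout's theorem, a polynomial in $\Pi_t$ that vanishes at infinitely many of them belongs to $F\Pi_{k-1}$.

Evaluation at a zero of $F$ is a functional on the quotient $\Pi_t/F\Pi_{k-1}$, which has dimension $4k^2-k^2=3k^2$. Each proper subspace of the dual contains the evaluations at only finitely many of these zeros. We can therefore choose zeros in $D$ one after another, avoiding finitely many at each step, so that any $3k^2$ of the evaluations form a basis of the dual.

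The average vanishes on $F\Pi_{k-1}$, so it too is a functional on the quotient. Any $3k^2$ of the chosen sites are therefore exact. The law of large numbers gives $N_D\le(3/(4\alpha)+o(1))t^2$ for every $\alpha$. For $\alpha\le3/4$, Theorem 1(a) supplies the matching lower bound. ∎

## 4 Special cases and numerical values

### 4.1 A single missing observation

The constant $c(\alpha)$ tends to $1/2$ as $\alpha\to1$. An exact result shows that this many stations are already needed to protect against one failure.

**Proposition 1.** *Let $t=2k-1$. In any region, a network that remains exact after the loss of any one station has at least $2k(k+1)$ stations. For a zonal region, the Gaussian grid with $m=k+1$ attains this number.*

*Proof.* Consider the vectors $\lambda\in\mathbb R^n$, indexed by stations, that annihilate $\Pi_t$. Let $S$ be the union of their supports, and choose one whose support is $S$. All exact weight vectors agree at a station outside $S$, and by hypothesis one of them vanishes there. Thus $S$ is exact.

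The forms of bidegree $(k,k-1)$ make up a space of dimension $k(k+1)$. Evaluate them at fixed unit representatives $\xi$ of the stations in $S$. The product of one such function with the complex conjugate of another belongs to the complexification of $\Pi_t$. In particular, $|G|^2$ lies in $\Pi_t$ and has positive average when $G\ne0$, so evaluation is injective. Its image is totally isotropic for the nondegenerate Hermitian form on $\mathbb C^S$ with diagonal $\lambda$. Hence $|S|\ge2k(k+1)$.

For the grid with $m=k+1$, relation (12) holds on $\Pi_t$ and has no zero coefficient. Subtracting a multiple of it removes any chosen station from an exact formula. ∎

### 4.2 Non-negative weights

Seshadri (2017) requires non-negative weights. For exact averaging with missing data, this constraint changes the order of the answer.

**Proposition 2.** *Let $D$ be the whole sphere, fix $\alpha,\pi_0\in(0,1)$, and require $w_x\ge0$ in (1). The least size of a network that succeeds with probability at least $\pi_0$ is of order $t^2\log t$.*

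*Proof.* For the upper bound, take the Gaussian grid with $m=k$, whose weights are positive. Place $\lceil3\log t/|\log(1-\alpha)|\rceil$ stations at each site. With probability $1-O(1/t)$, every site reports.

For the lower bound, take $P=(x_3-z_2)\prod_{i\ge3}(x_3-z_i)^2\in\Pi_t$. The Gauss–Legendre rule shows that $\overline P>0$, whereas $P\le0$ outside the cap $x_3>z_2$. A non-negative exact formula thus needs a site in this cap, and in each of its rotations. The cap has radius $O(1/t)$ (Szegő, 1975, Theorem 6.21.2), so there are $K\asymp t^2$ disjoint copies of it. If they contain $n_1,\dots,n_K$ stations, convexity gives

$$
\pi_0\le\prod_i\big(1-(1-\alpha)^{n_i}\big)\le\exp\big(-K(1-\alpha)^{n/K}\big).
$$

Hence $n\ge K(\log K-O(1))/|\log(1-\alpha)|$. ∎

The same order is known to suffice for independent random sites (Neumayer et al., 2026). Proposition 2 shows that no design improves on it when observations can be missing.

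### 4.3 Values of the constant

A natural benchmark is a network of independent, uniformly distributed sites. Each new site almost surely lowers the dimension of the space of zero-average polynomials that vanish at the previous sites, until that space is zero. The average and any $(t+1)^2-1$ of the evaluations are therefore linearly independent. Such a network succeeds only when at least $(t+1)^2$ stations report.

The table gives the leading coefficient of $t^2$ in the required number of stations.

| Availability $\alpha$ | Optimum for a zonal region | Theorem 2, any region | Random sites |
|---|---|---|---|
| 0.50 | 1.500 | 1.500 | 2.000 |
| 0.75 | 1.000 | 1.000 | 1.333 |
| 0.80 | 0.932 | 0.938 | 1.250 |
| 0.90 | 0.779 | 0.833 | 1.111 |
| 0.99 | 0.576 | 0.758 | 1.010 |
| $\to1$ | 0.500 | 0.750 | 1.000 |

At $\alpha=0.8$, the value used in the rainfall study of Seshadri (2017), the upper and lower coefficients for an arbitrary region differ by less than one percent.

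## 5 Discussion

For band-limited fields and zonal regions, Theorem 1 gives both the number of unreliable stations that an exact average requires and a placement that achieves it, to leading order. The optimal grid keeps the same Gaussian latitudes at every availability and adds longitudes as data become scarcer. Duplicating instruments cannot improve the leading coefficient. Nor can the more economical cubature formulas known for complete data be made reliable at a lower cost.

The familiar allowance for missing data, which multiplies the size of a network by $1/\alpha$, is insufficient here. Near complete reporting,

$$
c(\alpha)=\tfrac12+\sqrt{(1-\alpha)/2}+O(1-\alpha).
$$

Losing one percent of the observations thus calls for about fifteen percent more stations than the minimal Gaussian grid. Below $\alpha=3/4$, the required number of reports settles at three quarters of the number of harmonics, whatever the shape of the region. The networks of Theorem 2 need only this count, so they also tolerate dependent failures.

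The results have three limitations. First, the field is assumed to be exactly truncated, and we have not bounded the weights in Theorems 1(b) and 2. Large weights would amplify measurement noise and unresolved scales. The lower bound remains valid under any restriction on the weights, but a network that must also control variance may need more stations. Second, the $o(t^2)$ terms come from Friedgut's theorem and give no useful estimate at a specified truncation. Third, for non-zonal regions with $\alpha>3/4$, we have shown only that $N_D/t^2$ lies asymptotically between $c(\alpha)$ and $3/(4\alpha)$.

## Appendix 1: Proof of Lemma 2

Let $R_e$ denote the complex binary forms of degree $e$. We begin with a fact about these spaces. If a subspace $W\subset R_e$ has no common zero on $\mathbb P^1$, then

$$
\operatorname{codim}(R_1W)\le\max(\operatorname{codim}W-1,0). \tag{18}
$$

To see this, put $W'=\{g\in R_{e-1}:R_1g\subset W\}$. Then $\xi_0W\cap\xi_1W=\xi_0\xi_1W'$, so $\dim R_1W=2\dim W-\dim W'$. If $\dim W'\le\dim W-2$, this gives (18).

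Suppose instead that $\dim W'\ge\dim W-1$. For each nonzero linear form $\ell$, the members of $W$ divisible by $\ell$ form a hyperplane in $W$. This hyperplane contains $\ell W'$, and so equals it. Any linear factor of a member of $W$ can therefore be replaced by any other linear form without leaving $W$. Replacing the factors one at a time shows that $W=R_e$, and (18) again holds.

Now let $I_i(Z)\subset B_i$ be the space of forms vanishing on $Z$. Let $j\ge s$ be slow, and let $F$ be the greatest common divisor of $I_j(Z)$. This space is preserved by the involution that conjugates coefficients and exchanges $\xi$ with $\eta$. Hence $F$ has bidegree $(f,f)$ for some $f\ge0$.

If $G\in I_i(Z)$ with $i\le j$, then $GB_{j-i}\subset I_j(Z)$. The members of $B_{j-i}$ have no common factor, so $F$ divides $G$. In particular $f\le s$. With $S=\{x\in Z:F(x)\ne0\}$, we obtain

$$
I_i(Z)=F\cdot I_{i-f}(S)\quad(f\le i\le j),\qquad I_{f-1}(Z)=0 .
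$$

Taking dimensions and then differences gives

$$
h_i(Z)=2f+h_{i-f}(S)\qquad(f\le i\le j). \tag{19}
$$

This proves the first assertion of (7). The forms in $FB_{i-f}$ vanish on $Z\setminus S$, and their restrictions to $S$ span a space of dimension $r_{i-f}(S)$. Thus

$$
r_i(Z)-r_i(Z\setminus S)\ge r_{i-f}(S)=\sum_{l=f}^i(h_l(Z)-2f),
$$

which is the second assertion. For the third, it remains to show that $r_{j-f}(S)=|S|$.

The forms in $I_{j-f}(S)$ have no common factor, so they have finitely many common zeros in $Q$. Choose a nondegenerate bilinear form $L\in B_1$ that does not divide $F$, and that vanishes at none of these zeros and at no site of $Z$. Its zero set is a curve $C\cong\mathbb P^1$. Restriction to $C$ maps $B_i$ onto $R_{2i}$, with kernel $LB_{i-1}$.

For $U\subset Z$ we have $I_i(U)\cap LB_{i-1}=LI_{i-1}(U)$, since $L$ vanishes nowhere on $U$. Consequently

$$
I_i(U)|_C\ \text{ has codimension }h_i(U)\text{ in }R_{2i}. \tag{20}
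$$

Put $W=I_{j-f}(S)|_C$. This space has no common zero, and by (19) and (20) its codimension is $h_j(Z)-2f$. The space $I_{j+1}(Z)|_C$ contains $F|_C\cdot R_2W$. Applying (18) twice gives

$$
h_{j+1}(Z)\le2f+\operatorname{codim}(R_2W)\le\max\{h_j(Z)-2,\;2f\}.
$$

Since $j$ is slow, it follows that $h_j(Z)-1\le2f$. Thus $W$ has codimension at most one, and by (18) the space $R_2W$ has codimension zero. As $R_2W\subset I_{j-f+1}(S)|_C$, equation (20) gives $h_{j-f+1}(S)=0$.

The restrictions of $\Pi_{j-f}$ to $S$ are therefore closed under multiplication by $\Pi_1$. They include the restrictions of all polynomials, and hence all functions on $S$. So $r_{j-f}(S)=|S|$. ∎

## Appendix 2: Proof of Lemma 4

Put

$$
\gamma_*=\max(\gamma,\tfrac34),\qquad \kappa=\frac{\gamma_*}{1-\gamma_*}\ge3,\qquad \Phi(u)=\tfrac12+u-u^2 .
$$

The function $\Phi$ increases on $[0,\frac12]$, from $\frac12$ to $\frac34$. Let $u_*\in(0,\frac12]$ be the positive root of $\Phi(u)=\kappa u^2$. If $\gamma\le\frac34$, then $u_*=\frac12$. If $\gamma\ge\frac34$, the equation reads $u_*^2=(1-\gamma)(\frac12+u_*)$, and solving it gives $\frac12+u_*=c(\gamma)$. In both cases

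$$
\Phi(u_*)=\gamma\,c(\gamma). \tag{21}
$$

We first bound the cost of placing several stations at one site. With $p_x=p_x(\gamma)$, we claim that

$$
\gamma\mu_x\ge p_x+\max\{0,\ \kappa(p_x-\gamma_*)\}. \tag{22}
$$

For $\mu_x=1$ this holds because $p_x=\gamma\le\gamma_*$. For $\mu_x\ge2$, put $y=(1-\gamma)^{\mu_x/2}$, so that $p_x=1-y^2$. Bernoulli's inequality gives $\gamma\mu_x\ge2(1-y)$, and hence $\gamma\mu_x-p_x\ge(1-y)^2$. The claim now follows from the identity

$$
(1-y)^2-\kappa(1-y^2-\gamma_*)=\frac{(y-1+\gamma_*)^2}{1-\gamma_*}.
$$

By (21), it suffices to show that every subsequence has a further subsequence along which $\gamma n\ge(\Phi(u_*)-o(1))t^2$. We may therefore assume that $\min\{h_{t+1}/(2t),\frac12\}$ converges to some $u$.

Since $p_x<1$, condition (9) for single sites shows that no site of $Z$ is separated from $Z$ in degree $t$. Lemma 3 and the hypothesis on $s$ give, uniformly in $0\le j\le t$,

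$$
h_j\ge2t\,\phi(j/t)-o(t),\qquad \phi(y)=\min\{y,\tfrac12,u+1-y\}. \tag{23}
$$

We have $\int_0^12\phi=\Phi(u)$. Summing (23), and using (9) with $S=Z$, yields

$$
\gamma n\ge p_\gamma(Z)\ge r(Z)\ge(\Phi(u)-o(1))t^2. \tag{24}
$$

This settles the case $u\ge u_*$.

Suppose that $u<u_*$. Then $h_{t+1}=2ut+o(t)<2t+3$, so $s\le t+1$. Let $j$ be the first slow index that is at least $t+1$. It exists because $h_j$ is eventually zero. Take $f$ and $S$ from Lemma 2. Since $2f\le h_{t+1}$, we may assume that $f/t\to v\in[0,u]$. Define

$$
H_1=\sum_{l=f}^t(h_l-2f),\qquad H_2=\sum_{l=t+1}^j(h_l-2f).
$$

By (7) and (9), $|S|=H_1+H_2$ and $p_\gamma(S)\ge H_1$. From (23),

$$
H_1\ge t^2\int_v^12(\phi-v)\,dy-o(t^2)=\big(\Phi(u)-2v+v^2-o(1)\big)t^2 .
$$

The terms of $H_2$ are non-negative. They start at $2(u-v)t+o(t)$, and fall by at least two at each step. Hence

$$
H_2\le\big((u-v)^2+o(1)\big)t^2 .
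$$

Sum (22) over $Z$, keeping the term $\kappa(p_x-\gamma_*)$ only on $S$. This gives

$$
\gamma n\ge p_\gamma(Z)+\kappa\big(p_\gamma(S)-\gamma_*|S|\big)\ge r(Z)+\gamma_*(H_1-\kappa H_2).
$$

Together with (24), it follows that $\gamma n/t^2\ge\Psi(u,v)-o(1)$, where

$$
\Psi(u,v)=\Phi(u)+\gamma_*\left[\Phi(u)-2v+v^2-\kappa(u-v)^2\right].
$$

In terms of $u$ and $w=u-v$, the quadratic part of $\Psi$ is

$$
-u^2-2\gamma_*uw-\gamma_*(\kappa-1)w^2 .
$$

This is negative definite, because $\gamma_*<\kappa-1$. Thus $\Psi$ is concave, and its minimum on the triangle $0\le v\le u\le u_*$ is attained at a vertex. The values at the vertices are

$$
\Psi(0,0)=\frac{1+\gamma_*}{2}\ge\frac78,\qquad \Psi(u_*,0)=\Phi(u_*),\qquad \Psi(u_*,u_*)=\Phi(u_*)+\gamma_*\left(\tfrac12-u_*\right).
$$

Since $\Phi(u_*)\le\frac34$ and $u_*\le\frac12$, each is at least $\Phi(u_*)$. ∎

## References

Bigatti, A., Geramita, A. V., and Migliore, J. C. (1994). Geometric consequences of extremal behavior in a theorem of Macaulay. *Trans. Amer. Math. Soc.* 346, 203–235.

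Bojanov, B., and Petrova, G. (1998). Numerical integration over a disc. A new Gaussian quadrature formula. *Numer. Math.* 80, 39–59.

Cox, D., Little, J., and O'Shea, D. (2015). *Ideals, Varieties, and Algorithms*, 4th ed. Springer.

Davis, E. D. (1985). Complete intersections of codimension 2 in $\mathbb P^r$: the Bezout–Jacobi–Segre theorem revisited. *Rend. Sem. Mat. Univ. Politec. Torino* 43, 333–353.

Eisenbud, D., Green, M., and Harris, J. (1996). Cayley–Bacharach theorems and conjectures. *Bull. Amer. Math. Soc.* 33, 295–324.

Ellia, P., and Peskine, C. (1990). Groupes de points de $\mathbb P^2$: caractère et position uniforme. *Lecture Notes in Math.* 1417, 111–116.

Frasca, P., Garin, F., Gerencsér, B., and Hendrickx, J. M. (2015). Optimal one-dimensional coverage by unreliable sensors. *SIAM J. Control Optim.* 53. arXiv:1404.7711.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 27–35.

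Hortal, M., and Simmons, A. J. (1991). Use of reduced Gaussian grids in spectral models. *Mon. Wea. Rev.* 119, 1057–1074.

Kudekar, S., Kumar, S., Mondelli, M., Pfister, H. D., Şaşoğlu, E., and Urbanke, R. (2017). Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inform. Theory* 63, 4298–4316.

Lazarsfeld, R. (2004). *Positivity in Algebraic Geometry I*. Springer.

Lebedev, V. I., and Laikov, D. N. (1999). A quadrature formula for the sphere of the 131st algebraic order of accuracy. *Doklady Math.* 59, 477–481.

Möller, H. M. (1979). Lower bounds for the number of nodes in cubature formulae. In *Numerische Integration*, Birkhäuser, 221–230.

Neumayer, S., Schäfer, M., and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

Nie, Z., and Wang, A. Y. (2015). Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory Ser. A* 134, 196–220.

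O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Reeves, G., and Pfister, H. D. (2024). Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity. *IEEE Trans. Inform. Theory* 70, 920–949.

Seshadri, A. K. (2017). Statistics of spatial averages and optimal averaging in the presence of missing data. arXiv:1707.04721.

Seshadri, A. K., and Pal Majumder, A. (2026). Weighted spatial averages with missing observations: Convergence and accuracy of delta-method variance approximations. arXiv:2610.23504.

Shen, S. S. P., North, G. R., and Kim, K.-Y. (1994). Spectral approach to optimal estimation of the global average temperature. *J. Climate* 7, 1999–2007.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Vinnikov, K. Ya., Groisman, P. Ya., and Lugina, K. M. (1990). Empirical data on contemporary global climate changes (temperature and precipitation). *J. Climate* 3, 662–677.

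White, R., Smith, C., Kouri, D., Ritchie, J., Aquino, W., and Walsh, T. (2026). Robust optimal experimental design accounting for sensor failure. arXiv:2604.14497.
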